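# Beyond compressed sensing: a practical existence theorem for deep neural networks with a dimension-free exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A practical existence theorem provides a deep neural network (DNN) architecture and a loss function whose minimizers are provably accurate. The theorem of Adcock and Dexter treats holomorphic functions of $d$ variables. From $m$ uniform random samples it gives the error of compressed sensing, which is $\exp(-\gamma m^{1/(2d)})$ up to logarithms. We prove a practical existence theorem with uniform error $C\exp(-\gamma m^{1/k})$ for every finite composition of affine maps and holomorphic functions of at most $k$ variables. The composition is unknown to the training procedure, and the exponent $1/k$ is optimal. Every holomorphic function is covered with $k=d$, and ridge functions and analytic closed-form expressions are covered with $k=1$ in any dimension. When $k<d$, this rate is out of reach for linear methods and for polynomial approximations with $O(m)$ Legendre terms. The same procedure keeps the same rate for nonsmooth functions, such as maxima of compositions. The main tool is a sampling inequality for nonlinear holomorphic families whose constants do not depend on the number of parameters.

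## 1. Introduction

DNNs are widely used as surrogates for functions that are expensive to evaluate. This use is supported by many *existence theorems*, which construct small networks approximating smooth [29], holomorphic [22], piecewise smooth [23] or compositional [24] functions. Such theorems do not show that the network can be found from few samples, and for some function classes it cannot [17].

Adcock and Dexter [5, Thm. 5.5] addressed this with a *practical existence theorem*. Let $f$ be holomorphic near $[-1,1]^d$ and sampled at $m$ independent uniform points. They constructed a family of ReLU networks and a regularized loss for which, with high probability, every minimizer satisfies
$$
\|f-\hat\Phi\|_{L^\infty}\le C\exp\big(-\gamma\,(m/L)^{1/(2d)}\big),\tag{1.1}
$$
where $L$ is polylogarithmic in $m$. The hidden layers are fixed and emulate Legendre polynomials, so that training amounts to compressed sensing (CS). The result was extended to Hilbert-valued functions with the same exponent [1], and to infinitely many variables with algebraic rates; see the survey [2].

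### 1.1. Challenges

Two questions are raised in [5]: whether a well-designed DNN procedure can provably beat CS, and whether it can do so while also handling other function classes. Three issues are involved.

**(i) Sample complexity.** The best $m$-term polynomial approximation converges exponentially in $m^{1/d}$, so (1.1) loses half of the exponent. CS recovers the exponent $1/d$, up to logarithms, if the uniform samples are replaced by Chebyshev samples [3].

**(ii) Curse of dimensionality.** Even $1/d$ is a poor exponent when $d$ is large. Depth is expected to help when $f$ is composed of functions of few variables [24]. This is known for regression with noisy data, where the rates are algebraic [9, 21, 25], and for ridge functions sampled at specially designed points [11, 30]. We know of no published result giving exponential rates, with a dimension-free exponent, for unknown compositions sampled at random.

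**(iii) Flexibility.** A single kink destroys the exponential convergence of polynomials. Methods for functions with kinks include max-affine regression [14], fitting maxima and minima of splines [20], and collocation with known region labels [13]. These works do not give exponential rates for holomorphic pieces with unknown interfaces.

### 1.2. Contributions

**1.** Our main result, Theorem 3.3, replaces (1.1) by
$$
\|f-\hat\Phi\|_{L^\infty}\le C\exp(-\gamma m^{1/k}),
$$
where $k\le d$ is the number of variables of the holomorphic functions from which $f$ is composed. The ReLU networks have $O(m)$ trainable parameters and size $O(m^{1+1/k})$. As in [5], one draw of the sample points serves all targets.

**2.** The theorem also covers any ReLU network applied to such compositions. A larger architecture covers every continuous function pieced together from finitely many of them. If $k$ is unknown, only an arbitrarily slowly growing factor is lost in the exponent (Theorem 3.4).

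**3.** No method improves on the exponent $1/k$. Linear and sparse Legendre approximations remain limited to $1/d$, even when $k=1$ (Proposition 3.5).

**4.** The proofs rest on a sampling inequality (Theorem 3.2). For a bounded holomorphic family with $S$ parameters, $O(S)$ random samples control the uniform norm with a Hölder exponent independent of $S$.

### 1.3. Outlook

These results answer the first question of [5], and the second for continuous targets. They have limitations. The training problem is nonconvex, unlike that of [5], and we give no efficient algorithm for it. The constants $C$ and $\gamma$ are not explicit, and may deteriorate quickly with $d$ and with the complexity of the composition. Stability is of Hölder rather than Lipschitz type. Jumps are excluded, necessarily so: any $m$ points leave a gap of length $2/(m+1)$ in the first coordinate, and a jump inside it cannot be located.

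### 1.4. Outline

Section 2 introduces the function classes, the networks and the loss. Section 3 states the results and Section 4 concludes. The proofs are in Appendix A.

## 2. Framework

### 2.1. Problem formulation

Let $\mathcal U=[-1,1]^d$, with uniform probability measure $\varrho$. The points $\boldsymbol x_1,\dots,\boldsymbol x_m$ are drawn independently from $\varrho$, and the task is to approximate $f:\mathcal U\to\mathbb R$ from its values there. We write $\|\cdot\|_\infty$ for the uniform norm on $\mathcal U$, write $|\cdot|_p$ for vector norms, and set
$$
\|h\|_m=\Big(\frac1m\sum_{i=1}^m|h(\boldsymbol x_i)|^2\Big)^{1/2}.
$$

The letters $q$, $\bar q$ and $R$ always denote powers of two, $1$ included. A *$q$-cell* is one of the $q^d$ closed cubes of side $2/q$ that subdivide $\mathcal U$. We denote by $\mathcal U_\eta$ the open $\eta$-neighbourhood of $\mathcal U$ in $(\mathbb C^d,|\cdot|_\infty)$. For $W\subset\mathbb R^S$, we denote by $W_\eta$ its open $\eta$-neighbourhood in $(\mathbb C^S,|\cdot|_1)$. The *size* of a network is its number of nonzero weights and biases. Constants $c_d$ depend on $d$ only.

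### 2.2. Compositions of holomorphic functions

**Definition 2.1.** Let $1\le k\le d$. A function $g:\mathcal U\to\mathbb R$ is a *holomorphic composition of order $k$* if it is the last term of a finite sequence
$$
\zeta_j(\boldsymbol x)=G_j\big(A_j(\boldsymbol x,\zeta_1(\boldsymbol x),\dots,\zeta_{j-1}(\boldsymbol x))\big),\qquad j=1,2,\dots\tag{2.1}
$$
Here $A_j:\mathbb R^{d+j-1}\to\mathbb R^k$ is affine, the argument of $G_j$ lies in $[-1,1]^k$ for all $\boldsymbol x\in\mathcal U$, and $G_j:[-1,1]^k\to\mathbb R$ extends holomorphically to a neighbourhood of $[-1,1]^k$.

**Assumption 2.2.** We have $f=T(g_1,\dots,g_K)$, where $g_1,\dots,g_K$ are holomorphic compositions of order $k$ and $T:\mathbb R^K\to\mathbb R$ is a ReLU network.

The functions considered in [5] satisfy this assumption with $k=d$, $K=1$ and $T$ the identity. Compositions of order one are closed under sums, under products (since $4ab=(a+b)^2-(a-b)^2$), and under univariate functions that are holomorphic near the range. Hence all the smooth test functions in [5], such as $\exp(-\sum_j\cos(x_j)/(8d))$, have order one. The network $T$ allows nonsmooth targets such as $|g_1|$ and $\max_l g_l$.

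More generally, we call $f$ a *continuous selection of order $k$* if it is continuous and
$$
f(\boldsymbol x)\in\{g_1(\boldsymbol x),\dots,g_K(\boldsymbol x)\}\quad\text{for all }\boldsymbol x\in\mathcal U,\tag{2.2}
$$
where the $g_l$ are holomorphic compositions of order $k$. Under Assumption 2.2 we always append to the list the functions $\ell(g_1,\dots,g_K)$, where $\ell$ runs over the finitely many affine pieces of $T$. Then (2.2) holds. Constants said to depend on $f$ may depend on $d$, $k$ and a fixed representation of $f$.

### 2.3. Polynomial approximation and its emulation

Let $\Psi_\nu$, $\nu\in\mathbb N_0^k$, be the orthonormal Legendre polynomials on $[-1,1]^k$, and let $u_\nu=\prod_j\sqrt{2\nu_j+1}$. Let
$$
\mathcal E_\rho=\{z\in\mathbb C:|z-1|+|z+1|\le\rho+\rho^{-1}\}
$$
be the Bernstein ellipse. We use two classical facts; see, e.g., [4]. First,
$$
|\Psi_\nu|\le u_\nu\rho^{|\nu|_1}\quad\text{on }\mathcal E_\rho^k,\qquad\rho\ge1.\tag{2.3}
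$$
Second, if $G$ is holomorphic and bounded by $M$ on $\mathcal E_\rho^k$ with $\rho>1$, then its Legendre coefficients satisfy
$$
u_\nu|c_\nu|\le CMe^{-a|\nu|_1},\tag{2.4}
$$
where $C,a>0$ depend on $k$ and $\rho$ only.

The following is [22, Prop. 2.13], also used in [5], specialized to a tensor index set.

**Proposition 2.3.** For $n\ge1$ and $k\le d$ there is a ReLU network with outputs $\Gamma_\nu$, $\nu\in\{0,\dots,n\}^k$, such that $|\Gamma_\nu-\Psi_\nu|\le e^{-n}$ on $[-1,1]^k$. Its size is at most $c_dn^{k+1}$ and its depth is at most $c_dn\log(2n)$.

We fix one such *block* for each $n$ and $k$.

### 2.4. Deep learning

The network of [5] is one block followed by a trained linear layer. We stack several blocks and train the affine maps between them. Given $m$, put
$$
n=n_{k,q}=\Big\lceil\Big(\frac{m}{200\,d\,q^{d+1}}\Big)^{1/k}\Big\rceil,\qquad \tau_{k,q}=e^{-n/q}.\tag{2.5}
$$

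**Definition 2.4.** The family $\mathcal N_{k,q}$ consists of the ReLU networks
$$
\Phi(\boldsymbol x)=H(\boldsymbol x,v_1(\boldsymbol x),\dots,v_q(\boldsymbol x)),
$$
where the *head* $H$ is any ReLU network of size and depth at most $q$, and the *gates* are
$$
v_j=\sum_{\nu\in\{0,\dots,n\}^k}c_{j,\nu}\Gamma_\nu(y_j),\qquad y_j=A_j(\boldsymbol x,v_1,\dots,v_{j-1})\in\mathbb R^k.
$$
The head, the coefficients $c_{j,\nu}$ and the affine maps $A_j$ are trained, subject to three constraints.

- **(N1)** For each $j$, we have $\sum_\nu u_\nu e^{|\nu|_1/q}|c_{j,\nu}|\le q$, and the absolute values of the weights and biases of $A_j$ sum to at most $q$.
- **(N2)** For each $j$, we have $y_j(\mathcal U)\subset[-1,1]^k$.
- **(N3)** There is a nonempty set $J$ of indices such that $\min_{j\in J}|\Phi-v_j|\le\tau_{k,q}$ on $\mathcal U$, and each $j\in J$ has a $q$-cell on which $|\Phi-v_j|\le\tau_{k,q}$.

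The larger family $\mathcal N^+_{k,q}$ is defined in the same way, with heads of size at most $qn^{d+1}$ and depth at most $qn\log_2(2n)$.

Constraint (N1) is a weighted $\ell^1$-bound, as in [5]. Constraint (N3) makes the head choose among the gates, much as in a mixture of experts [18]. It prevents a chosen gate from acting only between sample points. The families depend neither on $f$ nor on the sample points, and each contains the zero network. The constraints imply
$$
\|v_j\|_\infty\le2q,\qquad\|\Phi\|_\infty\le2q+1.\tag{2.6}
$$

We train over a finite union of these families, and regard the label $(k,q)$ as part of the network. The loss is
$$
\mathcal L(\Phi)=\|\Phi-f\|_m+\mathcal J(\Phi),\qquad \mathcal J(\Phi)=\tau_{k,q}.\tag{2.7}
$$
The regularizer increases with $q$, so it penalizes large weights and long compositions. A *near-minimizer* is a network with $\mathcal L(\hat\Phi)\le2\inf\mathcal L$. Near-minimizers exist because the infimum is positive, and they include all minimizers.

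## 3. Theoretical results

### 3.1. Exponential convergence of DNN approximations

We begin by showing that the families contain good approximations.

**Theorem 3.1.** Let $f$ be a continuous selection of order $k$. There are $q_0$ and $n_0$, depending on $f$ only, with the following property. If $q\ge q_0$ and $n_{k,q}\ge n_0$, then some $\Phi^*\in\mathcal N^+_{k,q}$ has distinct gates $v^*_{j(1)},\dots,v^*_{j(K)}$ with
$$
\|f-\Phi^*\|_\infty\le\tfrac12\tau_{k,q},\qquad\max_l\|g_l-v^*_{j(l)}\|_\infty\le\tfrac12\tau_{k,q}.
$$
Under Assumption 2.2 we may take $\Phi^*\in\mathcal N_{k,q}$.

### 3.2. Recovery of holomorphic families from random samples

The gates depend nonlinearly on their weights, so the null space property used in [5] is unavailable. The next result takes its place.

**Theorem 3.2.** Given $d$, $q$ and $B\ge1$, there are $\theta\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$, let $S\le m/(50\,d\,q^d)$, and let $W\subset\{w\in\mathbb R^S:|w|_1\le B\}$. Let $h:W_{1/B}\times\mathcal U_{1/B}\to\mathbb C$ be holomorphic, bounded by one, and real at real points. Then, with probability at least $1-\exp(-m/(4q^{2d}))$, every $q$-cell $Q$ contains a sample point and
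$$
\|h(w,\cdot)\|_\infty\le\Big(4e^{-m}+4\max_{\boldsymbol x_i\in Q}|h(w,\boldsymbol x_i)|\Big)^\theta\qquad\text{for all }w\in W.
$$

Sontag [26] showed that $2S+1$ generic samples identify a member of an analytic family. Alberti et al. [6] extended this and asked for quantitative Hölder estimates. Grohs and Trödler [16] proved Lipschitz stability for tanh networks on compact sets of regular parameters, with constants that depend on the set and on the sample. We need $S$ to grow in proportion to $m$, so it is essential that $\theta$ and $m_0$ are independent of $S$, $W$ and $h$.

A direct Vapnik–Chervonenkis argument would require $m\gtrsim S\log m$. To remove the logarithm, we consider a function violating the inequality and discard a small fraction of the cells of a fine mesh. In the remaining cells, the function is very small only on a set of measure $O(m^{-1/(4d)})$. Each sample point in that set then costs a power of $m$ in probability.

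### 3.3. Training that attains the optimal exponent

The following is our main theorem.

**Theorem 3.3.** Let $1\le k\le d$, $m\ge1$ and
$$
\mathcal N=\bigcup_{q\le\log_2(2m)}\mathcal N_{k,q}.
$$
Each $\Phi\in\mathcal N$ has at most $c_dm$ trainable parameters, and
$$
\operatorname{size}(\Phi)\le c_d\,m^{1+1/k},\qquad\operatorname{depth}(\Phi)\le c_d\,m^{1/k}\log(2m).
$$
With probability at least $1-\exp(-m/\log(2m))$, the following holds for all $f$ satisfying Assumption 2.2 simultaneously. Every near-minimizer $\hat\Phi$ of (2.7) over $\mathcal N$ satisfies
$$
\|f-\hat\Phi\|_\infty\le C\exp(-\gamma m^{1/k}),\tag{3.1}
$$
where $C,\gamma>0$ depend on $f$ only.

For $k=d$, this applies to every function covered by (1.1), doubles the exponent of $m$ and removes the logarithms. If $f=G\circ A$ is a single term of (2.1), with $G$ holomorphic and bounded by $M$ on $\mathcal E_\rho^k$, then the proof gives constants that depend only on $d$, $\rho$ and $M$.

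Neither the form of the interfaces nor knowledge of $k$ is essential.

**Theorem 3.4.**

(a) If $\mathcal N_{k,q}$ is replaced by $\mathcal N^+_{k,q}$ in Theorem 3.3, then (3.1) holds, with the same probability, for all continuous selections of order $k$. The size is then at most $c_dm^{(d+1)/k}$.

(b) Let $\omega_m\ge1$ tend to infinity. There are numbers $q_m\le\log_2(2m)$, depending only on $d$ and $(\omega_m)$, such that the following holds with the same probability. For every $k\le d$ and every $f$ satisfying Assumption 2.2 with order $k$, every near-minimizer over $\bigcup_{k'\le d}\bigcup_{q\le q_m}\mathcal N_{k',q}$ satisfies
$$
\|f-\hat\Phi\|_\infty\le C\exp(-m^{1/k}/\omega_m),
$$
where $C$ depends on $f$ and $(\omega_m)$ only. With the families $\mathcal N^+_{k',q}$, this holds for all continuous selections.

### 3.4. Lower bounds

**Proposition 3.5.** Let $s\ge1$ be an integer and let $\rho>1$.

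(a) For any $m$ points and any reconstruction map, there is $f=G(x_1,\dots,x_k)$, with $G$ holomorphic and bounded by one on $\mathcal E_\rho^k$, for which the uniform error is at least $\rho^{-km^{1/k}}$.

(b) For any $s$-dimensional subspace $V\subset L^2(\varrho)$, there is $f=G(\boldsymbol a\cdot\boldsymbol x)$, with $|\boldsymbol a|_1\le1$ and $G$ entire and bounded by one on $\{|\operatorname{Im}z|\le1\}$, such that
$$
\operatorname{dist}_{L^2}(f,V)\ge\tfrac12\exp(-3\pi d\,s^{1/d}).
$$

(c) For $f=1/(2d-x_1-\dots-x_d)$, every combination of $s$ Legendre polynomials has $L^2$-error at least $(2d)^{-1}(8d)^{-ds^{1/d}}$.

By (a), the exponent in (3.1) is optimal. The functions in (b) and (c) have order one, so Theorem 3.3 learns them with error $Ce^{-\gamma m}$. To match this, a fixed-feature method or a sparse Legendre method needs at least a constant times $m^d$ terms, and a linear sampling method needs that many samples.

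## 4. Conclusions

Once the layers between polynomial blocks are trained, a DNN can do provably better than the CS scheme from which the blocks came. The exponent is then set by the number of variables of the constituent functions, and it is unaffected by kinks. It remains open whether a polynomial-time algorithm attains this rate, and how the best constant $\gamma$ depends on the composition.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

In this proof, $C,a>0$ depend on $f$ only and may change from line to line.

*Step 1: the gates.* Concatenate the sequences (2.1) defining $g_1,\dots,g_K$, so that $g_l=\zeta_{j(l)}$. Replace $A_j$ by $rA_j$ and $G_j$ by $G_j(\cdot/r)$, with $r<1$ close to one. All arguments then lie in $[-r,r]^k$.

Use these maps $A_j$ in the network, and let $c_{j,\nu}$ be the Legendre coefficients of $G_j$. Set the parameters of the unused gates to zero. By (2.4), constraint (N1) holds for $q\ge q_0$. By (2.4) and Proposition 2.3,
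$$
\Big|G_j-\sum_{\nu\in\{0,\dots,n\}^k}c_{j,\nu}\Gamma_\nu\Big|\le Ce^{-an}\quad\text{on }[-1,1]^k.\tag{A.1}
$$
Suppose that $\|v_i^*-\zeta_i\|_\infty\le Ce^{-an}$ for all $i<j$. Then $y_j$ is within $Ce^{-an}$ of the exact argument, so it lies in $[-1,1]^k$ for $n\ge n_0$. Since $G_j$ is Lipschitz, (A.1) gives $\|v_j^*-\zeta_j\|_\infty\le Ce^{-an}$. By induction, this bound and (N2) hold for all the gates used.

*Step 2: the head under Assumption 2.2.* Take $\Phi^*=T(v^*_{j(1)},\dots,v^*_{j(K)})$. This head is admissible for $q\ge q_0$. Since $T$ is Lipschitz, $\|f-\Phi^*\|_\infty\le Ce^{-an}$.

*Step 3: the head for a general selection.* We use three facts from [10, Cor. 2.7, Cor. 2.9, Thm. 6.4].

- A bounded semianalytic set has finitely many connected components, and each is semianalytic.
- A relatively open semianalytic subset of $\mathcal U$ is locally a finite union of sets $\{\boldsymbol x\in\mathcal U:h_1>0,\dots,h_b>0\}$ with analytic functions $h_1,\dots,h_b$.
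- (Łojasiewicz's inequality.) If $F,\chi\ge0$ are continuous and subanalytic on $\mathcal U$, and $F$ vanishes wherever $\chi$ does, then $F\le C\chi^\alpha$ for some $\alpha\in(0,1]$.

Let $g_{(1)}\le\dots\le g_{(K)}$ be the pointwise ordered values, and let $\Delta_i=g_{(i+1)}-g_{(i)}$. On $\{\Delta_i>0\}$, exactly one of the closed conditions $f\ge g_{(i+1)}$ and $f\le g_{(i)}$ holds. Hence
$$
V_i=\{\boldsymbol x\in\mathcal U:\Delta_i>0,\ f\ge g_{(i+1)}\}
$$
is a union of components of $\{\Delta_i>0\}$, so it is semianalytic and relatively open. The function $F_i=\Delta_i\mathbf 1_{V_i}$ is continuous and subanalytic, and
$$
f=g_{(1)}+\sum_{i=1}^{K-1}F_i.
$$

Cover $\mathcal U$ by finitely many open boxes $D$ in each of which $V_i$ is given by $\bigcup_\iota\bigcap_b\{h_{D,\iota,b}>0\}$, with $h_{D,\iota,b}$ analytic near $\overline D$. Let $\pi_D$ be the coordinatewise projection onto $\overline D$. Let $\beta_D$ be a minimum of affine functions that is positive exactly on $D$. Then
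$$
\chi_i=\max_{D,\iota}\ \min\Big\{\beta_D,\ \min_b h_{D,\iota,b}\circ\pi_D\Big\}
$$
is continuous and subanalytic, and $V_i=\{\boldsymbol x\in\mathcal U:\chi_i>0\}$. Therefore $F_i\le C\max\{\chi_i,0\}^\alpha$.

ReLU networks compute maxima, minima and $\pi_D$ exactly. Applying the $d$-variable version of (A.1) on each box gives a network $\tilde\chi_i$. Sorting the gates $v^*_{j(l)}$ gives $\tilde g_{(1)}$ and $\tilde\Delta_i\ge0$. These approximate $\chi_i$, $g_{(1)}$ and $\Delta_i$ to within $\delta=Ce^{-an}$. With $M=\max_i\|\tilde\Delta_i\|_\infty$, put
$$
\tilde F_i=\min\big\{\tilde\Delta_i,\ M\max\{\tilde\chi_i/\delta-1,0\}\big\}.
$$
Where $\chi_i\le0$, we have $\tilde F_i=F_i=0$. Where $\chi_i\ge3\delta$, we have $\tilde F_i=\tilde\Delta_i$ and $F_i=\Delta_i$. Elsewhere, both functions lie in $[0,C\delta^\alpha+\delta]$.

Thus $\Phi^*=\tilde g_{(1)}+\sum_i\tilde F_i$ satisfies $\|f-\Phi^*\|_\infty\le Ce^{-an}$. Its head has size at most $Cn^{d+1}$ and depth at most $Cn\log(2n)$, which is admissible for $q\ge q_0$.

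*Step 4: conclusion.* For $q\ge2/a$ and $n\ge n_0$, we have $Ce^{-an}\le\frac12\tau_{k,q}$. This proves the error bounds.

Call $l$ *active* if the closed set $\{f=g_l\}$ has nonempty interior. The sets of the other indices are nowhere dense, so the sets of the active indices cover $\mathcal U$. Each of them contains a $q$-cell for $q\ge q_0$. Hence (N3) holds with $J=\{j(l):l\text{ active}\}$. ∎

### A.2. Small values of holomorphic functions

Let $E_R$ denote averaging over each $R$-cell. The next lemma uses the classical factorization behind Cartan-type estimates.

**Lemma A.1.** For $\eta>0$ there is $C_0=C_0(d,\eta)\ge1$ with the following property. Let $h\not\equiv0$ be holomorphic and bounded by one on $\mathcal U_\eta$. Put $\psi=-\log|h|$ and $\mu=\min_{\mathcal U}\psi$. Then, for all $R$,
$$
\int\psi\,d\varrho\le C_0\mu,\qquad\int|\psi-E_R\psi|\,d\varrho\le C_0R^{-1/2}\mu.
$$

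*Proof.* First let $d=1$, with constants depending on $\eta$ only. Let $\varphi$ map $\mathcal U_\eta$ conformally onto the unit disc. Choose $a<b<1$ with $|\varphi|\le a$ on $[-1,1]$. Let $z_1,\dots,z_N$ be the zeros of $h$ in $\{|\varphi|\le b\}$, with multiplicity, and write
$$
h=h_0\prod_{j=1}^N\beta_j,\qquad\beta_j=\frac{\varphi-\varphi(z_j)}{1-\overline{\varphi(z_j)}\,\varphi}.
$$
The maximum principle gives $|h_0|\le1$. Hence $-\log|h_0|$ is nonnegative and harmonic on $\{|\varphi|<b\}$.

On $[-1,1]$ we have $|\beta_j|\le(a+b)/(1+ab)<1$. Evaluating at a point where $\psi=\mu$ shows that $N\le C\mu$, and that $-\log|h_0|\le\mu$ at that point. By Harnack's inequality and the gradient estimate, $-\log|h_0|$ and its derivative are bounded by $C\mu$ on $[-1,1]$.

The difference quotient of $\varphi$ is holomorphic and zero-free on $\mathcal U_\eta\times\mathcal U_\eta$. So $\log|\beta_j(x)/(x-z_j)|$ is bounded and Lipschitz on $[-1,1]$, uniformly in $z_j$. Altogether,
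$$
\psi(x)=\psi_0(x)-\sum_{j=1}^N\log|x-z_j|,\qquad N+\|\psi_0\|_\infty+\operatorname{Lip}(\psi_0)\le C\mu.
$$
Each logarithm has bounded $L^1$-norm, which gives the first estimate.

On the boundedly many cells within distance $2/R$ of $\operatorname{Re}z_j$, the $j$th logarithm has $L^1$-norm $O(R^{-1}\log(2R))$. On a cell at a greater distance $r$, its oscillation is at most $2/(Rr)$. Summing over the cells, it differs from its cell averages by $O(R^{-1}\log(2R))=O(R^{-1/2})$ in $L^1$. This gives the second estimate.

Now let $d\ge2$. Start from a minimizer of $\psi$ and apply the first univariate estimate in each coordinate in turn. This gives $\int\psi\,d\varrho\le C^d\mu$.

The operator $E_R$ is the product of the averaging operators $E_R^{(j)}$ in the individual coordinates, and these are $L^1$-contractions. Apply the second univariate estimate on almost every line parallel to an axis, bounding the minimum of $\psi$ on the line by its mean. We obtain
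$$
\int|\psi-E_R\psi|\,d\varrho\le\sum_{j=1}^d\int|\psi-E_R^{(j)}\psi|\,d\varrho\le CdR^{-1/2}\int\psi\,d\varrho.\qquad∎
$$

Suppose that $h=h_1\cdots h_K$, where every factor is holomorphic and bounded by one on $\mathcal U_\eta$. If no factor vanishes identically, the lemma gives
$$
-\log\|h\|_\infty\le\sum_l\int-\log|h_l|\,d\varrho\le C_0K\max_l\big(-\log\|h_l\|_\infty\big).
$$
In all cases, therefore,
$$
\min_l\|h_l\|_\infty\le\|h\|_\infty^{1/(C_0K)}.\tag{A.2}
$$

### A.3. Proof of Theorem 3.2

We use the double sampling argument of [27], with a long second sample as in [19].

**Lemma A.2.** Let $\mathcal Z$ be a countable family of subsets of $\mathcal U$, each of measure at most $p\in(0,1]$, and let $N=m+\lceil m/p\rceil$. Suppose that $\mathcal Z$ picks out at most $\Pi$ subsets from any list of $N$ points. Then, for every integer $t\ge1$, the probability that some $Z\in\mathcal Z$ contains at least $t$ sample points is at most $2^{m+1}\Pi(3p)^t$.

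*Proof.* Draw $N-m$ further independent points. On the event in question, take the first such $Z$ in an enumeration of $\mathcal Z$. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $m+2p(N-m)\le3pN$ of the $N$ points.

Now condition on the $N$ points and permute them uniformly at random. A fixed subset with at most $3pN$ elements occupies at least $t$ of the first $m$ positions with probability at most $\binom mt(3p)^t\le2^m(3p)^t$. A union bound over at most $\Pi$ subsets completes the proof. ∎

We also use Warren's bound [28] in the form of [15, Cor. 2.1]: $N\ge s$ real polynomials of degree at most $D$ in $s$ variables have at most $(8eDN/s)^s$ sign patterns in $\{-1,0,1\}^N$.

Let $C_0=C_0(d,1/B)$, and set
$$
\theta=\frac1{16C_0q^d},\qquad \tfrac12m^{1/(2d)}<R\le m^{1/(2d)},\qquad p=R^{-1/2},\qquad t=\Big\lceil\frac m{2q^d}\Big\rceil.
$$
Throughout, $m$ is large in terms of $d$, $q$ and $B$. In particular $R\ge q$. There are at most $2^{\sqrt m}$ unions of $R$-cells.

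*Step 1: reduction to polynomials in $w$.* Let $W^0$ be a maximal $1/(4B)$-separated subset of $W$. Comparing volumes gives $|W^0|\le(1+8B^2)^S$. For $w^0\in W^0$, let $P_{w^0}(\cdot,\boldsymbol x)$ be the Taylor polynomial of degree $m$ of $h(\cdot,\boldsymbol x)$ at $w^0$. Its coefficients are real and continuous in $\boldsymbol x\in\mathcal U$.

Given $w\in W$, choose $w^0\in W^0$ with $|w-w^0|_1\le1/(4B)$. The function $z\mapsto h(w^0+z(w-w^0),\boldsymbol x)$ is holomorphic and bounded by one for $|z|<4$. Cauchy's estimates give $|h(w,\boldsymbol x)-P_{w^0}(w,\boldsymbol x)|\le4^{-m}/3$. Hence there is $w'\in\mathbb Q^S$ with
$$
\|h(w,\cdot)-P_{w^0}(w',\cdot)\|_\infty\le e^{-m}.\tag{A.3}
$$

*Step 2: two events.* Let $\mathcal Z$ consist of those sets
$$
\{\boldsymbol x\in Y:|P_{w^0}(w',\boldsymbol x)|\le\sigma\}\tag{A.4}
$$
that have measure at most $p$. Here $Y$ is a union of $R$-cells, $w^0\in W^0$, $w'\in\mathbb Q^S$, and $\sigma>0$ is rational.

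For fixed $Y$ and $w^0$, membership of a point is decided by the sign of a polynomial of degree at most $2m$ in $(w',\sigma)$. Since $S+1\le N\le m^2$, we may take
$$
\Pi=2^{\sqrt m}(1+8B^2)^S(16e\,m^3)^{S+1}\le2^{\sqrt m}m^{4S+4}.
$$
Moreover, $3p\le m^{-1/(5d)}$, so $(3p)^t\le m^{-m/(10dq^d)}$. By Lemma A.2 and the bound on $S$, the event

> (E1) every $Z\in\mathcal Z$ contains fewer than $t$ sample points

fails with probability at most
$$
2^{m+\sqrt m+1}\,m^{4-m/(50dq^d)}\le e^{-m}.
$$
By Hoeffding's inequality, the event

> (E2) every union $Y$ of $R$-cells contains at least $m\big(\varrho(Y)-\frac38q^{-d}\big)$ sample points

fails with probability at most $2^{\sqrt m}\exp(-9m/(32q^{2d}))$. The two failure probabilities sum to at most $\exp(-m/(4q^{2d}))$. Assume from now on that both events hold. By (E2), every $q$-cell contains a sample point.

*Step 3: the inequality.* Fix $w\in W$ and a $q$-cell $Q$, and put
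$$
\epsilon=e^{-m}+\max_{\boldsymbol x_i\in Q}|h(w,\boldsymbol x_i)|.
$$
Suppose that $\|h(w,\cdot)\|_\infty>(4\epsilon)^\theta$. Then $\lambda=-\log(4\epsilon)$ is positive, and $\psi=-\log|h(w,\cdot)|$ has minimum $\mu<\theta\lambda$.

Let $Y$ be the union of the $R$-cells in $Q$ on which the mean of $\psi$ is at most $\lambda/2$. Lemma A.1 and Markov's inequality give
$$
\varrho(Q\setminus Y)\le2C_0\theta=\tfrac18q^{-d},\qquad\varrho(Y\cap\{\psi\ge\lambda\})\le2C_0\theta R^{-1/2}\le p.
$$
By (E2), the set $Y$ contains at least $t$ sample points.

Take $w^0$ and $w'$ from (A.3), choose a rational $\sigma\in[2\epsilon,3\epsilon]$, and let $Z$ be the set (A.4). On $Z$ we have $|h(w,\cdot)|\le4\epsilon$, that is, $\psi\ge\lambda$. Hence $Z\in\mathcal Z$. However, every sample point in $Y$ lies in $Z$, which contradicts (E1). ∎

### A.4. Two stability lemmas

Collect the gate parameters in a vector $w\in\mathbb R^{S_{k,q}}$. Its entries are the numbers $u_\nu e^{|\nu|_1/q}c_{j,\nu}$ and the weights and biases of the maps $A_j$. Thus
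$$
S_{k,q}\le q(n+1)^k+qd(d+q).\tag{A.5}
$$
Let $W^{k,q}$ be the set of those $w$ that satisfy (N1) and (N2). On this set, $|w|_1\le2q^2$. Let $p_j(w,\boldsymbol z)$ be the $j$th gate with every $\Gamma_\nu$, in all gates, replaced by $\Psi_\nu$. It is a polynomial in $(w,\boldsymbol z)$ with real coefficients.

**Lemma A.3.** Let $B\ge(18dq^4)^q$ and $e^{-n}\le\delta\le1/B$. Let $w\in W^{k,q}$ have gates $v_j$, and let $\boldsymbol x\in\mathcal U$. If $w'$ and $\boldsymbol z$ are complex vectors with $|w'-w|_1\le\delta$ and $|\boldsymbol z-\boldsymbol x|_\infty\le\delta$, then
$$
|p_j(w',\boldsymbol z)-v_j(\boldsymbol x)|\le B\delta,\qquad j=1,\dots,q.
$$

*Proof.* Let $G_j=\sum_\nu c_{j,\nu}\Psi_\nu$, and let $G_j'$ be its analogue for $w'$. By (2.3), we have $|G_j|\le q$ and $|G'_j-G_j|\le\delta$ on $\mathcal E^k_\rho$ with $\rho=e^{1/q}$.

This polyellipse contains the $1/(2q^2)$-neighbourhood of $[-1,1]^k$. By Cauchy's estimates, $G_j$ has Lipschitz constant at most $4kq^3$ with respect to $|\cdot|_\infty$ on the closed $1/(4q^2)$-neighbourhood. In addition, $|G_j(y_j)-v_j|\le qe^{-n}\le q\delta$.

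Suppose that the inputs and the first $j-1$ gates have errors at most $b\delta$, where $b=(18dq^4)^{j-1}$. By (2.6), their perturbed values have modulus at most $2q+1$. So the perturbed argument $y'_j$ satisfies
$$
|y'_j-y_j|_\infty\le qb\delta+(2q+1)\delta\le4qb\delta\le1/(4q^2).
$$
Consequently,
$$
|G'_j(y'_j)-v_j|\le\delta+16kq^4b\delta+q\delta\le18dq^4b\delta.
$$
Induction on $j$ completes the proof. ∎

The second lemma shows that the interfaces are determined once the pieces are.

**Lemma A.4.** Let $f$ be a continuous selection of $g_1,\dots,g_K$. There are $\xi_0\in(0,1]$ and $q_1$, depending on $f$ only, with the following property. Let $q\ge q_1$ and $0<\xi<\xi_0$. Let $\Phi$ be continuous with $\min_l|\Phi-g_l|\le\xi$ on $\mathcal U$, and suppose that every $q$-cell contains a point where $|\Phi-f|\le\xi$. Then $\|f-\Phi\|_\infty\le2K\xi$.

*Proof.* The case $K=1$ is immediate. Otherwise, consider the gaps $\Delta_i=g_{(i+1)}-g_{(i)}$.

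The local maximum values of $\Delta_i$ on $\mathcal U$ form a countable set, since each is the maximum over the intersection of $\mathcal U$ with a rational ball. This set is definable in the structure $\mathbb R_{\rm an}$ of restricted analytic functions. That structure is o-minimal: its definable subsets of $\mathbb R$ are finite unions of points and intervals [12]. So the set is finite.

Choose $\kappa\in(0,1]$ no larger than any positive local maximum value of any $\Delta_i$, and put $\xi_0=\kappa/4$. Choose $q_1$ so that each $\Delta_i$ oscillates by at most $\kappa/2$ on every $q_1$-cell.

Suppose that $|\Phi-f|>2K\xi$ at a point $\boldsymbol x^0$. There, $f$ equals one of the $g_l$, and $\Phi$ is within $\xi$ of another. Some gap between these two values satisfies $\Delta_i(\boldsymbol x^0)>2\xi$. Thus $f$ and $\Phi$ lie on opposite sides of the midpoint $\frac12(g_{(i)}+g_{(i+1)})$ at $\boldsymbol x^0$.

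Let $O$ be the component of $\{\Delta_i>2\xi\}$ that contains $\boldsymbol x^0$. On $O$, every $g_l$ is at distance at least $\Delta_i/2>\xi$ from the midpoint. So neither $f$ nor $\Phi$ meets the midpoint, and they stay on opposite sides of it. Therefore
$$
|\Phi-f|\ge\Delta_i-\xi>\xi\quad\text{on }O.\tag{A.6}
$$

The maximum of $\Delta_i$ over $\overline O$ exceeds $2\xi$, so it is attained in the relatively open set $O$. It is therefore a local maximum, and is at least $\kappa$. On a $q$-cell containing the maximizer, $\Delta_i\ge\kappa/2>2\xi$. This cell lies in $O$, so (A.6) contradicts the hypothesis. ∎

### A.5. Proofs of Theorems 3.3 and 3.4

Both theorems follow from a bound that holds for every network of small loss. We do not know which piece produced which sample. To deal with this we multiply the differences to all pieces, a device used for mixed algebraic data in [7].

**Proposition A.5.** For each $\bar q$ there are $C_1\ge1$, $\theta_1\in(0,1)$ and $m_1$, depending only on $d$ and $\bar q$, such that for $m\ge m_1$ the following holds with probability at least $1-(2\bar q)^{-1}\exp(-m/\log(2m))$.

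Let $f$ be any continuous selection of any order $k$, with $\bar q\ge\max\{q_0,q_1\}$ and $n_{k,\bar q}\ge n_0$. Let $\Phi\in\mathcal N^+_{k',q}$ with $k'\le d$ and $q\le\bar q$, and put
$$
\epsilon=\sqrt m\,\mathcal L(\Phi)+\tau_{k,\bar q}.
$$
If $C_1\epsilon^{\theta_1}<\xi_0$, then $\|f-\Phi\|_\infty\le2KC_1\epsilon^{\theta_1}$.

*Proof.* Let $B=(18d\bar q^4)^{\bar q}$. By (2.5) and (A.5), for large $m$ and all $k'\le d$ and $q\le\bar q$,
$$
e^{-n_{k',q}}\le1/B,\qquad S_{k',q}\le m/(100\,d\,q^d).
$$
For $k,k'\le d$, $q\le\bar q$, $j\le q$ and nonempty $I\subset\{1,\dots,\bar q\}$, define
$$
h\big((w,w^*),\boldsymbol z\big)=\prod_{i\in I}\frac{p_j(w,\boldsymbol z)-p^*_i(w^*,\boldsymbol z)}{6\bar q},\qquad W=W^{k',q}\times W^{k,\bar q}.
$$
Here $p_j$ and $p_i^*$ are the polynomial gates for the labels $(k',q)$ and $(k,\bar q)$.

By (2.6) and Lemma A.3 with $\delta=1/B$, every factor is bounded by one on $W_{1/B}\times\mathcal U_{1/B}$. The set $W$ lies in the $\ell^1$-ball of radius $4\bar q^2\le B$, in dimension at most $m/(50dq^d)$. So Theorem 3.2 applies with $q$-cells.

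The number of these functions $h$ depends only on $d$ and $\bar q$. For large $m$, the conclusion of Theorem 3.2 therefore holds for all of them with the stated probability. Let $\theta$ be the smallest of their exponents, and set
$$
\theta_1=\frac{\theta}{C_0(d,1/B)\,\bar q},\qquad C_1=14\bar qB.
$$

Now let $f$ and $\Phi$ be as stated. The hypothesis gives $\epsilon\le1$, and $n_{k,\bar q}\le m$ gives $e^{-m}\le\epsilon$. Let $w$ be the gate parameters of $\Phi$. Let $w^*$ be those of the network given by Theorem 3.1 for the label $(k,\bar q)$, and take $I=\{j(1),\dots,j(K)\}$. Lemma A.3, with $\delta=e^{-n}$ for the respective labels, gives
$$
\|p_j-v_j\|_\infty\le B\tau_{k',q},\qquad\|p^*_{j(l)}-g_l\|_\infty\le(B+1)\tau_{k,\bar q}.\tag{A.7}
$$

Fix $j$ in the set $J$ of (N3) for $\Phi$, and let $Q$ be its $q$-cell. At a sample point in $Q$, we have
$$
|v_j-\Phi|\le\tau_{k',q},\qquad|\Phi-f|\le\sqrt m\,\|\Phi-f\|_m,
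$$
and $f=g_l$ for some $l$. By (A.7), $|p_j-p^*_{j(l)}|\le2B\epsilon$ at this point. The other factors are bounded by one, so $|h|\le B\epsilon/3$ at every sample point in $Q$.

Theorem 3.2 now gives $\|h\|_\infty\le(2B\epsilon)^\theta$. By (A.2) and $K\le\bar q$, there is a single index $l$ such that
$$
\|p_j-p^*_{j(l)}\|_\infty\le6\bar q\,(2B\epsilon)^{\theta_1}\le12\bar qB\epsilon^{\theta_1}.
$$
This holds for each $j\in J$. Combining it with (A.7) and (N3), we obtain
$$
\min_l|\Phi-g_l|\le12\bar qB\epsilon^{\theta_1}+2B\epsilon\le C_1\epsilon^{\theta_1}\quad\text{on }\mathcal U.
$$
Every $\bar q$-cell contains a sample point, and $|\Phi-f|\le\epsilon$ there. Lemma A.4 with $\xi=C_1\epsilon^{\theta_1}$ completes the proof. ∎

For the rest of this subsection, intersect the events of Proposition A.5 over all $\bar q$ with $m\ge m_1(\bar q)$. Since $\sum_{\bar q}(2\bar q)^{-1}\le1$, the intersection has probability at least $1-\exp(-m/\log(2m))$. It does not depend on $f$. We also note from (2.5) that
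$$
\tau_{k,\bar q}\le\exp\Big(-\frac{m^{1/k}}{200\,d\,\bar q^{\,d+2}}\Big).\tag{A.8}
$$

*Proof of Theorems 3.3 and 3.4(a).* Fix $\bar q\ge\max\{q_0,q_1\}$, write $\tau=\tau_{k,\bar q}$, and let $m$ be large in terms of $f$. The network $\Phi^*$ of Theorem 3.1 belongs to the training family, so
$$
\mathcal L(\hat\Phi)\le2\mathcal L(\Phi^*)\le3\tau.
$$
If $q\ge2\bar q$, then $n_{k,q}\le n_{k,\bar q}$, and hence $\tau_{k,q}\ge\tau^{1/2}>3\tau$. So the label of $\hat\Phi$ satisfies $q\le\bar q$.

Proposition A.5 applies with $\epsilon\le4\sqrt m\,\tau$, since this quantity tends to zero. It gives
$$
\|f-\hat\Phi\|_\infty\le2KC_1\big(4\sqrt m\,\tau\big)^{\theta_1}.
$$
By (A.8), this implies (3.1) with $\gamma=\theta_1/(400\,d\,\bar q^{\,d+2})$. For the finitely many remaining $m$, the error is bounded by (2.6), and we enlarge $C$.

It remains to bound the architecture. Since $q\le\log_2(2m)$, (A.5) gives at most $c_dm$ trainable parameters in $\mathcal N_{k,q}$. Also,
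$$
qn\le q+m^{1/k}\le c_dm^{1/k}.
$$
Run the $q$ blocks in sequence, and pass the inputs and earlier gates forward using $t=\max\{t,0\}-\max\{-t,0\}$. The depth is at most $c_dqn\log(2n)$. Apart from the head, the size is at most
$$
c_d\big(qn^{k+1}+q^2n\log(2n)\big)\le c_dm^{1+1/k}.
$$
The head adds $O(q)$ weights in $\mathcal N_{k,q}$, and $O(qn^{d+1})=O(m^{(d+1)/k})$ weights in $\mathcal N^+_{k,q}$. ∎

*Proof of Theorem 3.4(b).* Decreasing $\omega_m$ strengthens the claim, so we may assume that $\omega_m\le\log_2(2m)$. Let $q_m$ be the largest $\bar q\le\log_2(2m)$ such that
$$
m\ge m_1(\bar q),\qquad C_1(\bar q)\le m,\qquad\omega_m\theta_1(\bar q)\ge400\,d\,\bar q^{\,d+2},
$$
and let $q_m=1$ if there is none. Each fixed $\bar q$ eventually qualifies, so $q_m\to\infty$. Moreover $n_{k,q_m}\to\infty$.

Let $m$ be large in terms of $f$ and $(\omega_m)$, and take $\bar q=q_m$. Theorem 3.1 again gives $\mathcal L(\hat\Phi)\le3\tau_{k,\bar q}$. The label of $\hat\Phi$ satisfies $q\le\bar q$ by construction. By (A.8),
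$$
C_1\epsilon^{\theta_1}\le4m^{3/2}\exp(-2m^{1/k}/\omega_m)\le\exp(-m^{1/k}/\omega_m)<\xi_0.
$$
Proposition A.5 gives the claim. The remaining $m$ are covered by (2.6). ∎

### A.6. Proof of Proposition 3.5

(a) Let $n=\lfloor m^{1/k}\rfloor$, so that $(n+1)^k>m$. There is a real polynomial $P(x_1,\dots,x_k)$, of degree at most $n$ in each variable, that vanishes at all the points and has $\|P\|_\infty=1$. Bernstein's inequality in each variable gives $|P|\le\rho^{kn}$ on $\mathcal E^k_\rho$. The functions $\pm\rho^{-kn}P$ produce the same data, so one of them has error at least $\rho^{-kn}$.

(b) We follow the orthogonality argument of Barron [8]. Let $n=\lceil(2s)^{1/d}\rceil\le3s^{1/d}$. The $n^d\ge2s$ functions $\sqrt2\cos(\pi\nu\cdot\boldsymbol x)$, $\nu\in\{1,\dots,n\}^d$, are orthonormal. The squared norms of their projections onto $V$ sum to at most $s$. So some $\cos(\pi\nu\cdot\boldsymbol x)$ is at distance at least $1/2$ from $V$. Take $\boldsymbol a=\nu/(dn)$ and $G(z)=e^{-\pi dn}\cos(\pi dnz)$.

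(c) The Taylor series of $f$ converges uniformly on $\mathcal U$, and the coefficient of $\boldsymbol x^\nu$ is at least $(2d)^{-|\nu|_1-1}$. By Rodrigues' formula, every monomial has nonnegative Legendre coefficients. The leading coefficient of $\Psi_\nu$ is at most $4^{|\nu|_1}$, so $\int\boldsymbol x^\nu\Psi_\nu\,d\varrho\ge4^{-|\nu|_1}$. Hence the Legendre coefficients of $f$ satisfy
$$
c_\nu\ge(2d)^{-1}(8d)^{-|\nu|_1}.
$$
Any set of $s$ indices omits some $\nu\in\{0,\dots,\lfloor s^{1/d}\rfloor\}^d$, and Parseval's identity gives the claim. ∎
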